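# On Greedy Kaczmarz Methods Compared with Hindsight for Time-Varying and Factorized Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interlaced solver for $UV\beta=y$ applies Kaczmarz steps to a system whose right-hand side changes after every step. We compare such an iteration with the best sequence of rows and relaxation parameters in $[0,2]$ that could be chosen, from the same starting point, with full knowledge of the future. The quantity compared is the largest normalized residual.

In root mean square over time, the greedy Kaczmarz method with relaxation parameter $2/3$ loses a factor of at most $9$, whatever the size or conditioning of the systems. If the matrix may also change, no deterministic online method using one row per step has a smaller factor.

For a fixed matrix and the maximum over $T$ steps, the worst-case factor of the greedy method with fixed $\omega\in(0,2)$ has exact order $T^{\omega/4}$. We construct a modified greedy rule, which stores past residuals, whose factor is $O(\log T)$ for every fixed matrix. This order is optimal among deterministic online methods. When $U$ has full column rank, the mean-square and logarithmic bounds extend to interlaced solvers, with one such factor for each stage.

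*Key words and phrases.* factorized linear systems, greedy Kaczmarz, relaxation parameter, competitive analysis.

## 1. Introduction

Let $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{k\times n}$ and $y\in\mathbb R^m$. Ma, Needell and Ramdas [12] showed that, for suitable shapes of the factors, the system

$$UV\beta=y \tag{1.1}$$

can be solved without forming $UV$. They alternate one randomized Kaczmarz step [16] for $Ux=y$ with one step for $Vb=x$, where $x$ is the latest iterate of the first stage. Liu and Liu [11] replaced these steps by relaxed versions of the greedy randomized Kaczmarz (GRK) and Gauss–Seidel (GRGS) steps of Bai and Wu [2, 3]. They restricted the second relaxation parameter to $[1,3/2)$ and asked how the parameters should be selected.

The second stage of such a method faces a new system at every step. It is an instance of the following problem. The systems

$$A_tb=c_t,\qquad t=0,1,\dots,T-1, \tag{1.2}$$

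arrive one at a time, one row update is allowed for each, and the residuals are to be kept small. The systems need not be consistent.

### 1.1. Motivation and contribution

Greedy selection is usually justified by comparing upper bounds that depend on the conditioning of one fixed system [2, 8, 13]. We ask how much better *any* choice of rows and relaxation parameters in $[0,2]$ could have done on the same data, even if it knew all future systems. Measuring each iterate by its largest normalized residual, we obtain the following answers.

1. In root mean square over time, the greedy method with parameter $\omega\in(0,2)$ is within the factor
$$\frac{4+6\omega}{\omega(2-\omega)}=9+\frac{(3\omega-2)^2}{\omega(2-\omega)}$$
of every such choice (Theorem 3.1). A similar bound holds for every realization of GRK. When the matrix may vary, the displayed factor is exact, and no deterministic online rule for selecting rows and step lengths beats $9$ (Theorem 4.1).

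2. For a fixed matrix and the largest residual over $T$ steps, the worst-case factor of the greedy method with fixed $\omega$ is $\Theta(T^{\omega/4})$ (Theorems 3.2 and 4.2).

3. For a fixed matrix, a new *anchored* greedy rule reduces this factor to $O(1+\log\min\{T,\kappa\})$, where $\kappa$ is a scaled condition number (Theorem 3.4). This order is optimal among deterministic online methods. Randomization can gain at most a double logarithm (Theorem 4.3).

Corollary 3.6 transfers the first and third results to (1.1) when $U$ has full column rank. It also shows that the methods of [11] converge linearly for all relaxation parameters in $(0,2)$.

The closest earlier results come from outside the Kaczmarz literature. The squared distance to a comparator is the standard potential for the Widrow–Hoff rule [5] and its drifting versions [10, 19]. Those bounds charge the comparator's movement in proportion to the size of the domain. Here greedy selection lets the current residual pay for that movement.

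For the identity matrix, the peak problem is a variant of the cup game, where greedy emptying has logarithmic backlog [1, 7]. We show that this behavior fails for coupled equations and that a different rule restores it. Competitive bounds for the movement needed to satisfy nonnegative packing and covering constraints appear in [4].

Zamani and Glineur [17, 18] found the exponent $1/4$ for the last iterate of Polyak's subgradient method. Their result is a static counterpart of item 2 for $\omega=1$, and we use their weighted averaging device. Last iterates of randomized Kaczmarz are studied in [6], and greedy relaxation is used to track PageRank vectors in [14].

### 1.2. Notations

We write $X^{(i)}$ for the $i$th row of a matrix $X$ and $r^{(i)}$ for the $i$th entry of a vector $r$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $s_+=\max\{s,0\}$.

Zero rows are excluded. Scaling an equation does not change a Kaczmarz step, so we take the rows $a_i$ of $A_t$ to be unit vectors and suppress their dependence on $t$. If $A_t=A$ is fixed, $\kappa$ is the least constant such that

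$$\|d\|_2\le\kappa\|Ad\|_\infty\quad\text{for all } d \text{ in the row space of } A. \tag{1.3}$$

One has $1\le\kappa\le\|A\|_F/\sigma_{\min}(A)$, where $\sigma_{\min}$ is the smallest nonzero singular value. For a finite scalar sequence $f$, put $\|f\|_\eta^2=\sum_t(1+\eta)^tf_t^2$, and write $\|f\|$ when $\eta=0$.

### 1.3. Paper outline

Section 2 recalls the methods and defines the comparison. Section 3 proves the upper bounds, and Section 4 gives the examples that match them. Section 5 lists what remains open.

## 2. Greedy methods and the hindsight comparison

### 2.1. Relaxed greedy and interlaced methods

A *row-action method* for (1.2) produces

$$b_{t+1}=b_t+\delta_ta_{i_t},\qquad \delta_t\in\mathbb R .$$

It is *online* if $i_t$ and $\delta_t$ do not depend on the systems after time $t$. Its residual and maximal residual are

$$r_t=c_t-A_tb_t,\qquad M_t=\|r_t\|_\infty .$$

For $\theta\in(0,1]$, we call the method *$\theta$-greedy with parameter $\omega$* if

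$$|r_t^{(i_t)}|\ge\theta M_t,\qquad \delta_t=\omega r_t^{(i_t)}.$$

The *greedy method* is the case $\theta=1$. The threshold of Bai and Wu admits only rows whose squared normalized residual is at least half the maximum. Hence every realization of the GRK($\omega$) method of [11] is $2^{-1/2}$-greedy.

A Gauss–Seidel step for $\min_x\|y-Ux\|_2$ is a Kaczmarz step for $U^Tw=U^Ty$ in the variable $w=Ux$, so GRGS($\omega$) is covered as well. Both interlaced methods of [11] are instances of the following scheme, in which we allow $y$ to vary.

> **Method 2.1** The Interlaced Scheme
>
> **Input:** $U$, $V$, $y_0,y_1,\dots$ and $x_0=0$, $b_0=0$.
>
> **Output:** $b_1,\dots,b_T$.
>
> 1. **for** $t=0,1,\dots,T-1$ **do**
> 2. Obtain $x_{t+1}$ by one row action for $Ux=y_t$ (row form) or for $U^T(Ux)=U^Ty_t$ (column form)
> 3. Obtain $b_{t+1}$ by one row action for $Vb=x_{t+1}$
> 4. **end for**

### 2.2. Hindsight sequences and admissible paths

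Let $z_0=b_0$, and write $\rho_t=c_t-A_tz_t$ and $e_t=z_{t+1}-z_t$. We call $(z_t)$ a *hindsight sequence* if

$$e_t=\omega_t'\rho_t^{(j_t)}a_{j_t}$$

for arbitrary indices $j_t$ and parameters $\omega'_t\in[0,2]$. Its maximal residuals are $R_t=\|\rho_t\|_\infty$. Some limit on the steps is necessary, because an unlimited step could anticipate a jump of $c_t$ at no cost.

Our upper bounds hold for a larger class. We call $(z_t)$ an *admissible path with bounds $R_t$* if $z_0=b_0$, $\|\rho_t\|_\infty\le R_t$, and

$$e_t=\sum_j\gamma_ja_j\quad\text{with}\quad\sum_j|\gamma_j|\le2R_t .$$

Such a path may use all rows at once, and every hindsight sequence is admissible. With $d_t=z_t-b_t$, we have $d_0=0$ and

$$A_td_t=r_t-\rho_t,\qquad\|e_t\|_2\le2R_t,\qquad\langle g,e_t\rangle\le2R_t\|A_tg\|_\infty\ \text{ for all } g. \tag{2.1}$$

If the matrix is fixed, then $d_t$ lies in its row space.

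| Ratio | Matrix | Greedy method, fixed $\omega$ | Best deterministic online method |
|---|---|---|---|
| $\lVert M\rVert/\lVert R\rVert$ | varying | exactly $\frac{4+6\omega}{\omega(2-\omega)}$ | exactly $9$ |
| $\lVert M\rVert/\lVert R\rVert$ | fixed | at most $\frac{4+6\omega}{\omega(2-\omega)}$ | at most $9$ |
| $\max M_t/\max R_t$ | fixed | $\Theta(T^{\omega/4})$ | $\Theta(\log T)$ |
| $\max M_t/\max R_t$ | varying | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

Table 2.1: Worst-case ratios against hindsight sequences. In the first two rows the worst case is also taken over $T$.

Rules whose indices ignore the right-hand side, such as the cyclic and randomized rules, have no dimension-free mean-square ratio. Take $A=I_m$, $b_0=0$ and $c_t=(t+1)\mathbf 1_{\{i\}}$. Projecting onto row $i$ at every step gives $R_t=1$. For some $i$, such a rule misses that row for $\lfloor m/2\rfloor$ steps with probability at least $1/2$.

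## 3. Competitive bounds for relaxed and anchored greedy methods

### 3.1. The mean-square residual

**Theorem 3.1.** *Apply a $\theta$-greedy method with parameter $\omega\in(0,2)$ to arbitrary systems (1.2), and put*

$$C=C(\omega,\theta)=\frac{4+6\omega\theta}{\theta^2\omega(2-\omega)}.$$

*(i) Every hindsight sequence satisfies $\|M\|\le C\|R\|$.*

*(ii) Every admissible path satisfies $\|M\|\le(C+2)\|R\|$.*

*(iii) If the matrix is fixed and $0\le\eta\le\theta^2\omega(2-\omega)/(4\kappa^2)$, then every admissible path satisfies $\|M\|_\eta\le(2C+3)\|R\|_\eta$.*

*Proof.* Let $i=i_t$. From $d_{t+1}=d_t+e_t-\omega r_t^{(i)}a_i$ and (2.1),

$$\begin{aligned}
\|d_{t+1}\|_2^2-\|d_t\|_2^2={}&\big[2\langle d_t,e_t\rangle+\|e_t\|_2^2\big]-\omega(2-\omega)|r_t^{(i)}|^2\\
&+2\omega r_t^{(i)}\big(\rho_t^{(i)}-\langle a_i,e_t\rangle\big).
\end{aligned}$$

The last term is at most $6\omega|r_t^{(i)}|R_t$. For an admissible path, the bracket is at most $4R_tM_t+8R_t^2$. For a hindsight sequence it equals

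$$2\omega_t'\rho_t^{(j_t)}r_t^{(j_t)}-\omega_t'(2-\omega_t')|\rho_t^{(j_t)}|^2\le4R_tM_t .$$

Put $\widetilde M_t=|r_t^{(i)}|/\theta\ge M_t$ and $\zeta=\theta^2\omega(2-\omega)$. Since $8\le2C\zeta$,

$$\|d_{t+1}\|_2^2-\|d_t\|_2^2\le\zeta\big(-\widetilde M_t^2+C\widetilde M_tR_t+2CR_t^2\big), \tag{3.1}$$

and the term $2CR_t^2$ is absent for a hindsight sequence.

Sum over $t$. The left side is nonnegative because $d_0=0$, so the Cauchy–Schwarz inequality gives

$$\|\widetilde M\|^2\le C\|\widetilde M\|\|R\|+2C\|R\|^2 .$$

This proves (ii). Without the last term it proves (i).

For (iii), multiply (3.1) by $(1+\eta)^t$ before summing. The left side is then at least $-\eta\sum_t(1+\eta)^t\|d_t\|_2^2$. By (1.3),

$$\eta\|d_t\|_2^2\le\eta\kappa^2(M_t+R_t)^2\le\tfrac\zeta2(\widetilde M_t^2+R_t^2).$$

Therefore

$$\tfrac12\|\widetilde M\|_\eta^2\le C\|\widetilde M\|_\eta\|R\|_\eta+(2C+\tfrac12)\|R\|_\eta^2,$$

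which implies (iii). □

### 3.2. The peak residual of the greedy method

Theorem 3.1 bounds a single $M_t$ only by $C\sqrt T\max_sR_s$. For a fixed matrix the exponent is smaller and depends on the relaxation parameter.

**Theorem 3.2.** *Let $A_t=A$, and suppose that some admissible path has $R_t\le R$ for all $t$. Then the greedy method with parameter $\omega\in(0,2)$ satisfies*

$$\max_{t<T}M_t\le\frac{480}{\omega^{5/2}(2-\omega)}\,T^{\omega/4}R .$$

We need Hardy's inequality with remainder terms. The argument is Elliott's; see [9, Theorem 326].

**Lemma 3.3.** *For real $\xi_1,\dots,\xi_N$, let $\bar\xi_j=(\xi_1+\dots+\xi_j)/j$ and $\psi_j=\xi_j-\bar\xi_j/2$. Then*

$$\mathcal H(\xi):=\sum_{j=1}^N\Big(\xi_j^2-\frac12\xi_j\bar\xi_j\Big)\ge\sum_{j=1}^N\psi_j^2+\frac N4\bar\xi_N^{\,2}.$$

*Proof.* The $j$th summand equals $\psi_j^2+\frac14(2\xi_j\bar\xi_j-\bar\xi_j^{\,2})$. Set $\bar\xi_0=0$. Since $\xi_j=j\bar\xi_j-(j-1)\bar\xi_{j-1}$,

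$$2\xi_j\bar\xi_j-\bar\xi_j^{\,2}=j\bar\xi_j^{\,2}-(j-1)\bar\xi_{j-1}^{\,2}+(j-1)(\bar\xi_j-\bar\xi_{j-1})^2 .$$

Summing over $j$ gives the claim. □

*Proof of Theorem 3.2.* We may assume $R>0$. Fix $1\le N\le T$; we bound $M_{N-1}$. Put $\tau=1-\omega/2$ and, for $1\le j\le N$, define

$$v_1=1,\qquad v_{j+1}=\Big(1-\frac{\tau}{2j}\Big)v_j,\qquad\xi_j=v_jM_{N-j},\qquad S_j=\frac\tau2\sum_{l=j}^N\frac{\xi_l}{l}.$$

Let $\|v\|^2=\sum_{j\le N}v_j^2$. Since $v_j\le j^{-\tau/2}$, we have $\|v\|^2\le(2/\omega)N^{\omega/2}$.

Set $u_t=d_{t+1}-d_t$ and $Y_t=\sum_{s<t}v_{N-s}u_s$. For $t<N$ and $j=N-t$, summation by parts gives

$$Y_t=v_jd_t-\sum_{l=j}^N(v_l-v_{l+1})d_{N-l}.$$

Hence $\|AY_t-v_jr_t\|_\infty\le S_j+2Rv_j$. Using (2.1) and the greedy choice of $i_t$, we obtain

$$\begin{aligned}
v_j\langle Y_t,u_t\rangle&\le-\omega\xi_j(\xi_j-S_j-2Rv_j)+2Rv_j(\xi_j+S_j+2Rv_j),\\
v_j\|u_t\|_2&\le\omega\xi_j+2Rv_j .
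\end{aligned}$$

We insert these bounds into

$$0\le\tfrac12\|Y_N\|_2^2=\sum_{t<N}\Big(v_{N-t}\langle Y_t,u_t\rangle+\tfrac12v_{N-t}^2\|u_t\|_2^2\Big).$$

Because $\sum_j\xi_jS_j=\frac\tau2\sum_j\xi_j\bar\xi_j$, the result is

$$\omega\tau\mathcal H(\xi)\le(4\omega+2)R\sum_jv_j\xi_j+2R\sum_jv_jS_j+6R^2\|v\|^2 .$$

The recurrence for $v$ gives $(1-\tau/2)\sum_{j\le l}v_j=lv_{l+1}$. Thus $\sum_{j\le l}v_j\le2lv_l$, and so $\sum_jv_jS_j\le\sum_jv_j\xi_j$. It follows that

$$\omega\tau\mathcal H(\xi)\le12R\sum_jv_j\xi_j+6R^2\|v\|^2. \tag{3.2}$$

The same recurrence gives $\frac\tau2\sum_jv_j\bar\xi_j=\sum_j\xi_j(v_j-v_{N+1})$. Together with Lemma 3.3 and $\sqrt N\,v_{N+1}\le\|v\|$, this yields

$$\frac\omega2\sum_jv_j\xi_j=Nv_{N+1}\bar\xi_N-\tau\sum_jv_j\psi_j\le3\|v\|\sqrt{\mathcal H(\xi)} .$$

By (3.2), the number $Z=\sqrt{\mathcal H(\xi)}/(R\|v\|)$ satisfies $\omega\tau Z^2\le72Z/\omega+6$. Hence $Z\le84/(\omega^2\tau)$. Finally,

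$$M_{N-1}=\xi_1=2\psi_1\le2\sqrt{\mathcal H(\xi)}=2ZR\|v\|,$$

and the bound on $\|v\|$ completes the proof. □

### 3.3. The anchored greedy method

Theorem 4.2 will show that the power $T^{\omega/4}$ really occurs. To avoid it, we apply the greedy rule to the difference between the present residual and an average of earlier ones. For each level below the present maximal residual, the average uses the most recent residual that did not exceed that level. We call these residuals *anchors*. The parameter $p$ concentrates the average on the highest levels, and $q$ allows for geometric decay.

> **Method 3.1** The Anchored Greedy Method
>
> **Input:** $A$, $b_0$, $c_0,c_1,\dots$, $p\ge1$ and $q\in(0,1]$. Put $\hat r_{-1}=0$ and $\hat M_{-1}=0$.
>
> **Output:** $b_1,\dots,b_T$.
>
> 1. **for** $t=0,1,\dots,T-1$ **do**
> 2. Compute $\hat r_t=q^{-t}(c_t-Ab_t)$ and $\hat M_t=\|\hat r_t\|_\infty$. If $\hat M_t=0$, set $b_{t+1}=b_t$ and skip Steps 3–5
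> 3. With $\mu_s=\min_{s\le l\le t}\hat M_l$, compute
> $$h_t=\hat r_t-\sum_{s=-1}^{t-1}\frac{\mu_{s+1}^p-\mu_s^p}{\hat M_t^p}\,\hat r_s$$
> 4. Choose $i_t$ maximizing $|h_t^{(i)}|$, and put $D_t=\hat M_t/(4(p+1))$
> 5. Set $b_{t+1}=b_t+q^{t+1}D_t\operatorname{sign}(h_t^{(i_t)})\,a_{i_t}$
> 6. **end for**

The method is online and uses one row per step. It needs no estimate of the hindsight residuals. Its step need not have the sign of $r_t^{(i_t)}$.

**Theorem 3.4.** *Let $A_t=A$, $p\ge1$ and*

$$1\le q^{-1}\le1+\frac{1}{32(p+1)\kappa^2}. \tag{3.3}$$

*Suppose that some admissible path has $R_t\le Rq^t$ for all $t<T$. Then, with $K=\min\{T,\kappa^2\}$, Method 3.1 satisfies*

$$M_t\le384(p+1)K^{1/(p+2)}Rq^t\qquad(0\le t<T).$$

*For $p=1+\ln K$, the factor multiplying $Rq^t$ is at most $1050(2+\ln K)$.*

The choice $q=1$ is always allowed. For $q<1$, the theorem gives a bound that decays geometrically.

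The proof uses a potential that measures the distance to all anchors at once. Comparison with earlier iterates is familiar from last-iterate analyses [15, 17]. Here it also determines which row is used.

Assume $R>0$, and put $\hat d_t=q^{-t}d_t$ and $\hat d_{-1}=0$. By (2.1),

$$\|A\hat d_s-\hat r_s\|_\infty\le R\qquad(-1\le s<T). \tag{3.4}$$

For $\lambda\ge0$, let $s_t(\lambda)$ be the last index $s\in\{-1,\dots,t\}$ with $\hat M_s\le\lambda$. Define

$$F_t=\frac12\int_0^\infty\|\hat d_t-\hat d_{s_t(\lambda)}\|_2^2\;p\lambda^{p-1}\,d\lambda .$$

The integrand vanishes for $\lambda\ge\hat M_t$, and $F_0=0$.

Let $\pi_t$ be the probability measure with density $p\lambda^{p-1}/\hat M_t^p$ on $[0,\hat M_t]$. For $s<t$, we have $s_t(\lambda)=s$ exactly when $\mu_s\le\lambda<\mu_{s+1}$. Therefore

$$h_t=\int(\hat r_t-\hat r_{s_t(\lambda)})\,d\pi_t .$$

Define

$$g_t=\int(\hat d_t-\hat d_{s_t(\lambda)})\,d\pi_t,\qquad H_t=\|h_t\|_\infty,$$

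with $g_t=0$ and $h_t=0$ if $\hat M_t=0$. The mean of $\pi_t$ is $p\hat M_t/(p+1)$, and $\|\hat r_{s_t(\lambda)}\|_\infty\le\lambda$. Together with (3.4), this gives

$$4D_t\le H_t\le2\hat M_t,\qquad\|Ag_t-h_t\|_\infty\le2R. \tag{3.5}$$

Thus the method can estimate $Ag_t$, although it does not know the admissible path.

**Lemma 3.5.** *Let $M_*=96(p+1)R$ and $0\le t\le T-2$. If $\hat M_t\ge M_*$, then $F_{t+1}\le F_t$. If $\hat M_t<M_*$, then $F_{t+1}\le F_t+M_*^{p+2}$.*

*Proof.* Put $\Delta=\max\{D_t,24R\}$ and $B=\max\{\hat M_t,M_*\}=4(p+1)\Delta$. The increment $u=\hat d_{t+1}-\hat d_t$ is

$$u=f-D_t\operatorname{sign}(h_t^{(i_t)})a_{i_t},\qquad f=q^{-t-1}e_t+(q^{-1}-1)\hat d_t .$$

By (3.3),

$$\frac{2R}{q}+(q^{-1}-1)\kappa^2(\hat M_t+R)\le3R+\frac{D_t}{8}\le\frac\Delta4 .$$

Both $g_t$ and $\hat d_t$ lie in the row space of $A$. Hence (1.3), (2.1) and (3.4) imply

$$\|f\|_2\le\frac\Delta4,\qquad\langle g_t,f\rangle\le\frac\Delta4\|Ag_t\|_\infty .$$

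Consequently $\|u\|_2\le5\Delta/4$, and (3.5) gives

$$\langle g_t,u\rangle\le\frac\Delta4(H_t+2R)-D_t(H_t-2R). \tag{3.6}$$

Let $\Lambda=\max\{\hat M_t,\hat M_{t+1}\}$. By (3.4),

$$\Lambda\le\hat M_t+2R+\|u\|_2\le B+\frac43\Delta=B\Big(1+\frac1{3(p+1)}\Big),$$

so $\Lambda^p\le1.4B^p$.

For $\lambda<\hat M_{t+1}$ we have $s_{t+1}(\lambda)=s_t(\lambda)$. Larger values of $\lambda$ contribute nothing to $F_{t+1}$. Therefore

$$\begin{aligned}
F_{t+1}&\le\frac12\int_0^\Lambda\|\hat d_t+u-\hat d_{s_t(\lambda)}\|_2^2\;p\lambda^{p-1}\,d\lambda\\
&=F_t+\hat M_t^p\langle g_t,u\rangle+\tfrac12\Lambda^p\|u\|_2^2\\
&\le F_t+\hat M_t^p\langle g_t,u\rangle+1.1B^p\Delta^2 .
\end{aligned}$$

If $\hat M_t\ge M_*$, then $B=\hat M_t$ and $\Delta=D_t\ge24R$. By (3.5) and (3.6),

$$\langle g_t,u\rangle\le-3D_t^2+\tfrac5{48}D_t^2,$$

so $F_{t+1}\le F_t$.

If $\hat M_t<M_*$, then $B=M_*$ and $\Delta=24R\le M_*/8$. Now (3.5) and (3.6) give

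$$\langle g_t,u\rangle\le\tfrac12\Delta M_*+\tfrac5{48}\Delta^2,$$

so $F_{t+1}-F_t\le M_*^{p+2}$. □

*Proof of Theorem 3.4.* Suppose first that $\hat M_t<M_*$. By (1.3) and (3.4), the vector $\hat d_t$ and every vector $\hat d_{s_t(\lambda)}$ have norm at most $\kappa(M_*+R)$. Hence $F_t\le3\kappa^2M_*^{p+2}$.

By Lemma 3.5, the potential can increase only from such a state, and then by at most $M_*^{p+2}$. Induction gives

$$F_t\le\min\{t,4\kappa^2\}M_*^{p+2}\le4KM_*^{p+2}\qquad(0\le t<T).$$

Now suppose that $\hat M_t\ge M_*$. Jensen's inequality and (3.5) give

$$F_t\ge\tfrac12\hat M_t^p\|g_t\|_2^2\ge\tfrac12\hat M_t^p(4D_t-2R)^2\ge\frac{\hat M_t^{p+2}}{3(p+1)^2}.$$

Since $12(p+1)^2\le4^{p+2}$ for $p\ge1$, we conclude that $\hat M_t\le4K^{1/(p+2)}M_*$. This also holds when $\hat M_t<M_*$. Multiplying by $q^t$ proves the theorem. □

### 3.4. Interlaced methods for the factorized system (1.1)

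Let $U$ have full column rank. In Method 2.1, let $P_t$ $(0\le t\le T)$ and $Q_t$ $(0\le t<T)$ be the maximal normalized residuals of the two stages. Let $P_t^*$ and $Q_t^*$ be those of any run of the same form whose indices and relaxation parameters in $[0,2]$ are chosen in hindsight. That run has its own intermediate iterates $x_t^*$.

In either form, the normalized first-stage residual is $\widetilde y_t-Wx_t$, where $W$ is a fixed injective matrix and $\widetilde y_t$ is determined by $y_t$. Let $\nu$ be the least constant with

$$\max_i\frac{|x^{(i)}|}{\|V^{(i)}\|_2}\le\nu\|Wx\|_\infty\qquad(x\in\mathbb R^k).$$

It converts a first-stage residual into the error that this residual can cause in the second stage.

**Corollary 3.6.** *Let $U$ have full column rank.*

*(i) Suppose that both stages are $\theta$-greedy, with parameters $\omega,\alpha\in(0,2)$. Then*

$$\nu\|P\|+\|Q\|\le\big(C(\omega,\theta)+1\big)\big(C(\alpha,\theta)+3\big)\big(\nu\|P^*\|+\|Q^*\|\big).$$

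*(ii) Suppose that both stages use Method 3.1, with a common $q$ satisfying (3.3) for each. Let $L_1,L_2$ be their factors in Theorem 3.4, for horizons $T+1$ and $T$. If $\nu P_t^*\le Rq^t$ and $Q_t^*\le Rq^t$ for all $t$, then*

$$\nu P_t\le L_1Rq^t,\qquad Q_t\le L_2(L_1+2)Rq^t .$$

*(iii) In case (i), let $y_t=y$ and $x_*=U^\dagger y$. Assume that $Vb=x_*$ is consistent, and that $Ux=y$ is consistent if the row form is used. Then $b_t$ converges linearly to $V^\dagger x_*$ for every realization.*

*Proof.* The first stage of the hindsight run is a hindsight sequence for our first stage. Its second stage is an admissible path for our systems $Vb=x_{t+1}$, with bounds

$$R_t=Q_t^*+\nu(P_{t+1}+P_{t+1}^*),$$

because $\|W(x_{t+1}-x_{t+1}^*)\|_\infty\le P_{t+1}+P_{t+1}^*$. Parts (i) and (ii) follow by applying Theorem 3.1 or Theorem 3.4 to the two stages in turn.

For (iii), compare each stage with the path that jumps from $0$ to its claimed limit in the first step and stays there. The limit lies in the relevant row space, so this path is admissible with a finite $R_0$. For $t\ge1$ we may take $R_t=0$ in the first stage and $R_t=\nu P_{t+1}$ in the second. Theorem 3.1(iii) shows that $P_t$ decays geometrically and then, with a sufficiently small $\eta>0$, that $Q_t$ does. Inequality (1.3) finishes the proof. □

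## 4. Lower bounds and examples

The first example shows that $\omega=2/3$ cannot be improved by any deterministic adaptive rule when the matrix may vary.

**Theorem 4.1.** *Let $\varepsilon>0$ and let $T$ be sufficiently large. For every deterministic online row-action method there are nonsingular $2\times2$ systems (1.2) and a hindsight sequence with $R_t=1$ such that*

$$\|M\|\ge(9-\varepsilon)\|R\|.$$

*For the greedy method with a given $\omega\in(0,2)$, the number $9$ may be replaced by $C(\omega,1)$.*

*Proof.* Fix a small $\gamma\in(0,1/2)$. We build the systems and the sequence $z_t$ while simulating the method. Write $d_t=\|d_t\|_2w$ with $w$ a unit vector, and let $w^\perp$ be a unit vector orthogonal to it. The rows and right-hand side at time $t$ are

$$a_\pm=\gamma w\pm\sqrt{1-\gamma^2}\,w^\perp,\qquad c_t=A_tz_t+(1,1)^T .$$

Then $R_t=1$, and both entries of $r_t$ equal $M_t=1+\lambda_t$, where $\lambda_t=\gamma\|d_t\|_2$.

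Suppose that the method adds $\delta a$ to $b_t$, where $a$ is one of the two rows. Let $a'$ be the other row if $\delta\ge0$, and let $a'=a$ if $\delta<0$. Set $z_{t+1}=z_t+2a'$, which is a Kaczmarz step with relaxation parameter $2$.

Put $J_t=\|d_{t+1}\|_2^2-\|d_t\|_2^2$. If $\delta<0$, then $J_t\ge4\lambda_t+4$. If $\delta\ge0$, then

$$J_t=4\lambda_t+4+\delta^2-2\delta(\lambda_t-2+4\gamma^2). \tag{4.1}$$

In both cases,

$$J_t\ge\phi(\lambda_t)\ge-\lambda_t^2,\qquad\text{where}\quad\phi(\lambda)=4\lambda+4-(\lambda-2+4\gamma^2)_+^2 .$$

The function $\phi$ is positive on an interval $[0,\lambda_*)$, and $\lambda_*\to8$ as $\gamma\to0$.

Fix $0<\ell<\lambda_*$. We have $\lambda_{t+1}^2=\lambda_t^2+\gamma^2J_t$, so $\lambda_t^2$ grows by at least a fixed positive amount whenever $\lambda_t\le\ell$. Also $\lambda_{t+1}\ge\sqrt{1-\gamma^2}\,\lambda_t$ at every step. After a number of steps bounded independently of the method, $\lambda_t$ therefore stays at or above $\sqrt{1-\gamma^2}\,\ell$. Taking $\gamma$ small, $\ell$ close to $\lambda_*$ and $T$ large proves the first claim.

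For the greedy method, $\delta=\omega M_t$, and (4.1) becomes

$$J_t=M_t\big(4+6\omega-8\omega\gamma^2-\omega(2-\omega)M_t\big).$$

The same argument applies with $1+\lambda_*=C(\omega,1)-8\gamma^2/(2-\omega)$. □

If we instead use $\gamma=0$ for $T-1$ steps and $\gamma=1$ in the last, then $M_{T-1}\ge1+2\sqrt{T-1}$. Together with Theorem 3.1, this gives the last row of Table 2.1. It also shows that Theorems 3.2 and 3.4 need a fixed matrix.

The next example shows that the exponent in Theorem 3.2 is sharp, even when the right-hand side does not move.

**Theorem 4.2.** *For every $T\ge2$ and $\omega\in(0,2)$ there is a nonsingular $T\times T$ system on which the greedy method meets no ties during its first $T$ steps and*

$$M_{T-1}\ge(T/2)^{\omega/4}M_0>0 .$$

*The hindsight sequence $z_t=b_0$ has $R_t=M_0$ for all $t$.*

*Proof.* Let $G$ have unit diagonal and entries $G_{jl}=-1/(4\max\{j,l\})$ for $j\ne l$. Then

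$$\xi^TG\xi=\mathcal H(\xi)+\sum_j\frac{\xi_j^2}{2j},$$

so $G$ is positive definite by Lemma 3.3. Choose a square $A$ with $AA^T=G$, and take $b_0=0$ and $c=(1,\dots,1)^T$.

We claim that the order $T,T-1,\dots,1$ is greedy. Suppose that rows $1,\dots,j$ have a common residual $M>0$ and that all other residuals lie in $(-M,M)$. A step on row $j$ has three effects:

- Its own residual becomes $(1-\omega)M$.
- Each residual with index $l<j$ rises by $\omega M/(4j)$.
- Each residual with index $l>j$ rises by the smaller amount $\omega M/(4l)$.

The hypothesis therefore holds for $j-1$, with $M$ replaced by $M(1+\omega/(4j))$. By Bernoulli's inequality,

$$M_{T-1}=\prod_{j=2}^T\Big(1+\frac{\omega}{4j}\Big)\ge\prod_{j=2}^T\Big(1+\frac1j\Big)^{\omega/4}=\Big(\frac{T+1}2\Big)^{\omega/4}.$$

To remove the ties, replace $c^{(j)}$ by $1+\varepsilon j$. Differences between residuals of unused rows do not change, so the largest unused index is strictly preferred among them. For small $\varepsilon>0$, the other strict inequalities persist by continuity. □

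Finally, the logarithm in Theorem 3.4 is necessary. The construction adapts the usual adversary for the cup game [1, 7].

**Theorem 4.3.** *Let $L\ge1$ be an integer, $A=I_T$ and $b_0=0$, so that $\kappa^2=T$.*

*(i) If $T=2^L$, then for every deterministic online row-action method there are right-hand sides and a hindsight sequence with $R_t\le1$ such that $\max_tM_t\ge L+1$.*

*(ii) If $T=(2L)^L$, then for every randomized online row-action method there are such data, fixed in advance, for which $\max_tM_t\ge L+1$ with probability at least $1/2$.*

*Proof.* We use nested sets $S_0=\{1,\dots,T\}\supset S_1\supset\dots\supset S_L=\{i_*\}$. For $1\le l\le L$, phase $l$ lasts $|S_l|$ steps and has right-hand side $\sum_{j<l}\mathbf 1_{S_j}$. After the last phase, the right-hand side is $\sum_{j\le L}\mathbf 1_{S_j}$. With the sizes chosen below, the phases take at most $T-1$ steps in total.

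During phase $l$, the hindsight sequence projects onto the rows in $S_l$. All its residual entries then stay in $\{0,1\}$. If the online method does not use row $i_*$ during the phases, its residual there reaches $L+1$.

For (i), take $|S_l|=|S_{l-1}|/2$. The method's actions in phase $l$ do not depend on $S_l$, and they involve at most half of $S_{l-1}$. Choose $S_l$ among the rows of $S_{l-1}$ that it has not used.

For (ii), choose $S_l$ uniformly among the subsets of $S_{l-1}$ of size $|S_{l-1}|/(2L)$. Given the data revealed up to the end of phase $l$, the index $i_*$ is uniform in $S_{l-1}$. The method therefore uses it in that phase with probability at most $1/(2L)$. A union bound over the phases, followed by averaging over the sets, proves the claim. □

## 5. Conclusion

We have compared greedy row-action methods with the best rows and relaxation parameters in $[0,2]$ chosen in hindsight. For the root mean square of the maximal residual, the loss is bounded independently of dimension and conditioning. When the matrix may vary, the greedy method with $\omega=2/3$ is an optimal deterministic online method. For the peak residual with a fixed matrix, every fixed relaxation parameter can lose a power of $T$, while the anchored rule attains the optimal deterministic order $\log T$.

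These results do not identify the best asymptotic convergence rate on a single fixed system. The geometric comparisons in Theorems 3.1(iii) and 3.4 are limited to the stated ranges of $\eta$ and $q$. In particular, they do not explain the gains from over-relaxation observed on Gaussian matrices in [11]. The exact mean-square constant for a fixed matrix remains open, as does the double-logarithmic gap for randomized methods.
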